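\documentclass[pre,preprint,nofootinbib,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bG}{\bar{\mathcal{G}}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\emax}{\epsilon_{\max}}

\begin{document}

\title{Can Message Order Take Distributed ADMM Beyond the Square Root?\\
A Tight Cube-Root Law for Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a graph with spectral gap $\delta$, the optimally tuned Alternating
Direction Method of Multipliers (ADMM) solves the quadratic consensus problem
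in about $\delta^{-1/2}$ iterations, while Gradient Descent (GD) needs about
$\delta^{-1}$. This law, due to Fran\c ca and Bento, assumes that all agents
send their messages simultaneously. We keep the update rules and change only
their order: the network is oriented, and messages are propagated first along
the orientation and then against it. We prove that about $\delta^{-1/3}$ such
sweeps suffice on every bridgeless graph. On tori and other periodic networks,
a sweep can be carried out with the messages of two ordinary iterations, so
total communication drops by a factor of order $\delta^{-1/6}$. We also prove a
matching lower bound. On every graph of average degree at least three, no
orientation, relaxation parameter, or penalties of bounded ratio improve on the
cube root. Finally, on the barbell graph no acyclic orientation improves even
on the square root.
\end{abstract}

\maketitle

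\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) is a standard tool for
distributed optimization \cite{Boyd}. It can be written as an exchange of
messages over a factor graph \cite{Derbinsky}, and the number of messages
measures both its communication and its arithmetic. For other message passing
algorithms, such as belief propagation, this number depends strongly on the
order in which messages are sent. Here we ask how much the order can do for ADMM.

Let $\G=(\V,\E)$ be a connected simple graph, and consider
\begin{equation}\label{eq:problem}
\min_{z\in\mathbb{R}^{\V}}\ \frac12\sum_{\{i,j\}\in\E}(z_i-z_j)^2 .
\end{equation}
We allow the values on a proper subset of $\V$ to be \emph{pinned}, and write
$\V_0$ for the remaining \emph{free} nodes. With no pinned nodes this is the
consensus problem, and otherwise it is graph interpolation \cite{Zhu}. Adding
linear terms does not change the evolution of the error, so our bounds apply
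equally to solving Laplacian systems. Let $L$ be the Laplacian and $\D$ the
diagonal matrix of the degrees $d_i$, both restricted to $\V_0$. The
\emph{spectral gap} $\delta\in(0,2]$ is the smallest nonzero eigenvalue of
$\D^{-1}L$. The \emph{rate} $\tau$ of a linear iteration is the largest modulus
of its eigenvalues other than $1$.

Our starting point is the work of Fran\c ca and Bento \cite{FB} on the
consensus problem. For graphs with an even cycle and conductance at most $1/2$,
they determined the best rate of over-relaxed ADMM, which satisfies
\begin{equation}\label{eq:sqrt}
1-\tau_A^\star=\sqrt{2\delta}+O(\delta).
\end{equation}
Gradient Descent (GD) has $1-\tau_G^\star\le2\delta$. Thus ADMM gains a square
root, and no tuning of its two parameters gains more.

We show that the exponent in \eqref{eq:sqrt} comes from the synchronous
schedule. That schedule is one member of a family, which we call
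\emph{sweeps}, with one member for each orientation of the factor graph.
Optimizing over this family, with penalties of bounded ratio, gives
\begin{equation}\label{eq:cube}
1-\tau^\star=\Theta\big(\delta^{1/3}\big)
\end{equation}
on every bridgeless graph of average degree at least three with $\delta\le1/5$.
On the $N\times N$ torus, with a single fixed penalty, the number of messages
per digit of accuracy falls from order $N^3$ to order $N^{8/3}$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:sweeps}
defines sweeps. Our contributions follow: (i) in Section~\ref{sec:spectrum} we
reduce the spectrum of any sweep to a quadratic form, and prove both halves of
\eqref{eq:cube}; (ii) in Section~\ref{sec:cost} we turn the improved rate into a
saving of messages on periodic networks; (iii) in the same section we show that
acyclic sweeps give no such saving on the barbell. Proofs are deferred to the
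appendices.

\section{Related Work}\label{sec:related}

The square-root speedup was conjectured in \cite{FBlift}, proved in \cite{FB},
and reviewed in \cite{FBreview}. Explicit rates and good edge weights for other
formulations of distributed ADMM appear in \cite{Teixeira,Iutzeler,Ma}. All of
these concern synchronous updates. The $\delta^{-1/2}$ lower bound of
\cite{Scaman} counts parallel communication rounds. It does not conflict with
our results, which count messages: a sweep carries information across many
edges, and we claim no gain in parallel time.

Sequential forms of ADMM have been based on node colorings \cite{Mota}, on
acyclic graphs of proximal steps \cite{Bredies}, and on symmetric orders of
primal blocks, whose limitations are studied in \cite{Xiao}. On trees, penalties
matched to the subtrees give finite termination \cite{ZKH,Sinha}. We know of no
earlier result in which reordering the messages of ADMM improves the exponent in
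\eqref{eq:sqrt} on a graph with many cycles, or of a lower bound valid for all
orientations.

The idea of alternating forward and backward passes is old. It is used in
sequential tree-reweighted message passing \cite{Kolmogorov} and in symmetric
successive over-relaxation \cite{Young}. With an outer Chebyshev or conjugate
gradient loop, the latter needs only $O(N^{1/2})$ passes on a Dirichlet grid of
side $N$ \cite{Axelsson}, and multigrid is faster still. Our subject is
therefore the limit of ADMM, not a new record for linear solvers. The closest
relatives of our scheme are the double sweep optimized Schwarz methods
\cite{GanderZhang} and the associated incomplete factorizations
\cite{GanderNataf}, where an exponent $2/3$ also arises. Their rates are
obtained by Fourier analysis, with exact solves on whole strips or grid lines.
Our local problems are single edges, and our proofs use no symmetry.

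\section{Distributed ADMM with Ordered Messages}\label{sec:sweeps}

The factor graph $\bG$ has a variable node for each $i\in\V$ and a function
node for each $a=\{i,j\}\in\E$, joined to $i$ and $j$. Node $a$ has a penalty
$\rho_a>0$. We write
\begin{equation}
\epsilon_a=\frac{\rho_a}{2+\rho_a},\qquad R_i=\sum_{a\ni i}\rho_a,\qquad
\kappa=\frac{\rmax}{\rmin}.
\end{equation}
Each edge $(a,i)$ of $\bG$ carries a message $n_{ai}$ from $i$ to $a$ and a
message $m_{ai}$ from $a$ to $i$. With relaxation parameter $\gamma\in(0,2]$,
the update rules are
\begin{subequations}\label{eq:rules}
\begin{align}
m_{aj}&\leftarrow(1-\epsilon_a)\,n_{ai}+\epsilon_a\,n_{aj}
\qquad(a=\{i,j\}),\label{eq:m}\\
n_{ai}&\leftarrow\Big(1-\frac\gamma2\Big)n_{ai}+\frac\gamma2\,(2z_i-m_{ai}),
\qquad z_i=\frac1{R_i}\sum_{b\ni i}\rho_b\,m_{bi}.\label{eq:n}
\end{align}
\end{subequations}
At a pinned node $z_i$ is the prescribed value instead. By subtracting the fixed
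point, we may take this value to be $0$. For the vector $\xi$ of all $4|\E|$
messages we use the norm $\|\xi\|^2=\sum_{(a,i)}\rho_a(|m_{ai}|^2+|n_{ai}|^2)$.

These rules are ADMM in its reflected form \cite{Eckstein}. Indeed, let $A$ be
the proximal map of the function nodes and $B$ the averaging map of the variable
nodes. Then \eqref{eq:m} reads $m\leftarrow(2A-I)n$. Updating all $m$ and then
all $n$ multiplies $n$ by $T_A=I-\gamma(A+B-2BA)$, which for equal penalties is
the matrix analyzed in \cite{FB}.

Now orient the edges of $\bG$. On each edge, the message that travels with the
orientation is \emph{forward}, and the other is \emph{backward}. A
\emph{forward phase} freezes the backward messages and the terms
$(1-\gamma/2)n_{ai}$, and replaces the forward messages by the fixed point of
their rules \eqref{eq:rules}. A \emph{backward phase} is defined symmetrically. A
\emph{sweep} is a forward phase followed by a backward phase. We denote its
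matrix by $T$ and its rate by $\tau$.

Each phase is well defined. Among messages of one direction, the linear map from
$n$ to $m$ has norm at most $1-\emin$. The map from $m$ to $n$ is a block of
$\frac\gamma2(2B-I)$, so it has norm at most $1$. Hence the fixed point exists
and is unique, and a phase has norm $O(1/\emin)$.

If the orientation is acyclic, a phase consists of updating each of its messages
once, in topological order. A sweep then costs exactly one ordinary iteration.
In particular, directing every edge from its function node to its variable node
recovers synchronous ADMM. The cost of other orientations is treated in
Section~\ref{sec:cost}.

A function node is \emph{passing} if one of its edges enters it and the other
leaves, and \emph{turning} otherwise. Let $R_i^+$ and $R_i^-$ be the total
penalty on the edges leaving and entering $i$. A sweep is \emph{balanced} if all
function nodes are passing and $R_i^+=R_i^-$ at every free node. Equivalently,
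$\G$ is oriented and the penalties form a flow. In this case we write
$a:i\to j$.

\section{Computing the Spectrum of a Sweep}\label{sec:spectrum}

We parametrize eigenvalues as $\lambda=\mu^{-2}$. Let $c_a=1$ if $a$ is passing
and $c_a=\mu$ if $a$ is turning, and put
\begin{equation}\label{eq:wk}
\theta=\frac{\gamma/2}{1-(1-\gamma/2)\mu^2},\qquad
w_a^\pm=\theta\big[(1-\epsilon_a)c_a\pm\epsilon_a\mu\big],\qquad
k_a^\pm=\frac{w_a^\pm}{1\pm\mu w_a^\pm}.
\end{equation}
Let $u,v$ be vectors on $\V_0$, extended by zero to the pinned nodes. Set
$\zeta_{ai}=u_i$ if the edge $(a,i)$ leaves $i$, and $\zeta_{ai}=v_i$ otherwise.
The following reduction is proved in Appendix~\ref{app:form}.

\begin{lemma}\label{lem:form}
Let $\mu\in\mathbb{C}\setminus\{0,\pm1\}$ make no denominator in \eqref{eq:wk}
vanish. Then $\mu^{-2}$ is an eigenvalue of $T$ if and only if the quadratic form
\begin{equation}\label{eq:Psi}
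\begin{split}
\Psi_\mu(u,v)={}&\sum_{a=\{i,j\}}\rho_a\Big[k_a^-(\zeta_{ai}-\zeta_{aj})^2
-k_a^+(\zeta_{ai}+\zeta_{aj})^2\Big]\\
&+\sum_iR_i\bigg[\frac{(u_i+v_i)^2}{2(\mu+1)}+\frac{(u_i-v_i)^2}{2(\mu-1)}\bigg]
\end{split}
\end{equation}
is degenerate.
\end{lemma}

It helps to have an informal picture of a balanced sweep with $\gamma=2$ and
small penalties of size $\rho$. Variable nodes pass on the weighted sum of the
forward messages without loss, and function nodes reflect a fraction of order
$\rho$. A smooth error thus travels about $1/\rho$ edges per phase, and should
decay by about $\delta/\rho^2$ per sweep. On the other hand, the dual variables
can circulate around cycles, and circulations should decay by only about $\rho$
per sweep. The two quantities meet at $\rho=\delta^{1/3}$.

The main difficulty is stability, since a phase need not be nonexpansive and the
usual convergence theory of ADMM does not apply. In Appendix~\ref{app:upper} we
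exclude complex eigenvalues by placing all coefficients of the form in a common
half-plane. This leads to our first main result.

\begin{theorem}[Rate of balanced sweeps]\label{th:upper}
Consider a balanced sweep with $\gamma=2$ and $\rmax\le1$. Then $z$ converges to
a solution of \eqref{eq:problem}, and
\begin{equation}\label{eq:eta}
\tau<1-\eta,\qquad\text{where}\qquad
\eta=\frac15\min\bigg\{\rmin,\frac{\delta}{\rmax^2}\bigg\}.
\end{equation}
\end{theorem}

By continuity of the spectrum, \eqref{eq:eta} persists for $\gamma$ slightly
below $2$. The proof also identifies the limit when $\gamma=2$. With equal
penalties, no pinned nodes, and initial messages $n_{ai}=z_i^0$, it is the
degree-weighted mean of $z^0$, as for synchronous ADMM.

\begin{corollary}[Cube-root speedup]\label{cor:bridgeless}
Let $\delta\le1/5$. If all degrees of $\G$ are even, some sweep with the single
penalty $\rho=\delta^{1/3}$ has $1-\tau\ge\delta^{1/3}/5$. If $\G$ is
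bridgeless, some sweep with $\kappa\le5$ has $1-\tau\ge\delta^{1/3}/15$.
\end{corollary}
\begin{proof}
In the first case take an Eulerian orientation. In the second, Seymour's theorem
\cite{Seymour} gives an orientation and a flow, conserved at every node, with
values in $\{1,\dots,5\}$. Take $(\delta/25)^{1/3}$ times this flow as penalties.
\end{proof}

\subsection{The cube root cannot be improved}

The next result holds for each individual graph, and covers unbalanced sweeps
too. Its proof, in Appendix~\ref{app:lower}, finds a real eigenvalue by
following the signature of \eqref{eq:Psi} as $\mu$ increases from $1$.

\begin{theorem}[Lower bound for all sweeps]\label{th:lower}
Assume that the free nodes have average degree at least three. For every
orientation of $\bG$, every $\gamma\in(0,2]$, and all positive penalties,
\begin{equation}
1-\tau\le C\kappa^{4/3}\delta^{1/3},
\end{equation}
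where $C$ is an absolute constant.
\end{theorem}

Together with Corollary~\ref{cor:bridgeless} this proves \eqref{eq:cube}, where
$\tau^\star$ is the best rate among sweeps with $\kappa\le5$. If all degrees are
even, the same holds with $\kappa=1$.

\subsection{Graphs with few cycles}

Some assumption on the degrees is necessary. Take a directed cycle with equal
penalties and $\gamma=2$. Its variable nodes simply relay what they receive. On
the Fourier mode of frequency $\varphi$, the two phases contribute the factors
$\epsilon/(e^{\pm\mathrm{i}\varphi}-1+\epsilon)$, so that
\begin{equation}
\lambda=\frac{\epsilon^2}{\epsilon^2+2(1-\epsilon)(1-\cos\varphi)}.
\end{equation}
Choosing $\epsilon=\sqrt\delta$ gives $\tau=1/(3-2\sqrt\delta)$, which tends to
$1/3$ as the cycle grows.

\section{Comparison with Synchronous ADMM}\label{sec:cost}

We now count messages. For interpolation, balanced sweeps can be acyclic. For
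example, take a finite connected region of $\mathbb{Z}^k$ with its boundary
pinned, and direct all edges toward increasing coordinates. Theorem~\ref{th:upper}
then gives the cube root with a single penalty, and each message is sent once per
sweep.

Without pinned nodes, a balanced orientation has directed cycles. They do no
harm if they are long. Fix an order of $\V$, and call $i\to j$ a \emph{back
edge} if $j$ precedes $i$. A \emph{forward pass} visits the nodes $i$ in order
and, for each $a:i\to j$, updates $n_{ai}$ and then $m_{aj}$. A \emph{backward
pass} does the same with the order and the orientation reversed. Let $T_\ell$
consist of $\ell$ forward passes followed by $\ell$ backward passes. It sends as
many messages as $\ell$ synchronous iterations.

\begin{theorem}[Finitely many passes]\label{th:passes}
There is an absolute constant $K$ with the following property. In the setting of
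Theorem~\ref{th:upper}, suppose that any $g$ consecutive edges of a directed walk
include at most one back edge. If $(\ell-1)\,g\,\rmin\ge K\log(1/\eta)$, then
for every $\xi$ there is a fixed point $\xi^\star$ of \eqref{eq:rules} such that
\begin{equation}\label{eq:finite}
\|T_\ell^{\,t}\xi-\xi^\star\|\le\eta^{-K}(1-\eta)^t\,\|\xi\|
\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

To describe periodic networks, fix a finite multigraph $\HH$, loops allowed.
Give each edge $e$, traversed from $i$ to $j$, a displacement
$\nu_e\in\mathbb{Z}^k$ that changes sign under reversal. The graph $\G_N$ has
nodes $(i,x)$ with $x\in\mathbb{Z}_N^k$, and edges joining $(i,x)$ to
$(j,x+\nu_e)$. We assume that the corresponding infinite graph is simple and
connected. The usual comparison of Dirichlet forms with the torus then gives
$\delta=\Theta(N^{-2})$.

\begin{corollary}[Periodic networks]\label{cor:periodic}
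Assume that each edge of $\HH$ lies on a simple cycle of nonzero total
displacement. For all large $N$ there are an order, an orientation, and penalties
with $\kappa=O(1)$ for which $T_2$ solves the consensus problem on $\G_N$ to
relative accuracy $\varepsilon$ using
\begin{equation}
O\big(|\E|\,N^{2/3}\log(N/\varepsilon)\big)
\end{equation}
messages. The constants depend only on $\HH$ and $\nu$. On the torus
$\mathbb{Z}_N^k$ a single penalty suffices.
\end{corollary}

The hypothesis holds, for instance, for the square, triangular, and honeycomb
lattices. Both results are proved in Appendix~\ref{app:passes}. By
\eqref{eq:sqrt}, synchronous ADMM spends order $|\E|N$ messages per digit on
these lattices.

A notable feature of \eqref{eq:sqrt} is that it survives bottlenecks, where
lifting a Markov chain does not help \cite{FBlift,FB}. Our additional gain behaves
differently, as we show in Appendix~\ref{app:barbell}.

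\begin{theorem}[No gain on the barbell]\label{th:barbell}
Let $\G$ consist of two copies of $K_N$ joined by one or two edges, with no
pinned nodes, so that $\delta=\Theta(N^{-2})$. Every sweep along an acyclic
orientation of $\bG$ has $1-\tau\le C_\kappa/N$, where $C_\kappa$ depends only on
$\kappa$.
\end{theorem}

Table~\ref{tb:cost} compares two families with the same spectral gap up to
constants. GD and synchronous ADMM behave alike on the two, but sweeps do not.

\begin{table}[h]
\begin{tabular}{@{}l@{\qquad}c@{\qquad}c@{\qquad}l@{}}
\toprule
Graph & GD & Synchronous ADMM & Sweeps\\
\midrule
Torus $\mathbb{Z}_N^k$, fixed $k\ge2$ & $N^2$ & $N$ & $N^{2/3}$\\
Barbell on $2N$ nodes & $N^2$ & $N$ & $N$ (acyclic)\\
\bottomrule
\end{tabular}
\caption{\label{tb:cost}Asymptotic number of messages per edge and per digit of
accuracy, up to constants, under optimal tuning with a single penalty. The
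entries for GD and synchronous ADMM are from \cite{FB}.}
\end{table}

\section{Final Remarks}

The square-root law is not a limit of the ADMM update rules. Sweeps reach a cube
root on all bridgeless graphs (Corollary~\ref{cor:bridgeless}), and go no further
once the average degree is at least three (Theorem~\ref{th:lower}). Whether the
better rate saves messages depends on more than the spectral gap
(Corollary~\ref{cor:periodic} and Theorem~\ref{th:barbell}).

Our lower bound concerns one fixed orientation and fixed penalties, and it weakens
as $\kappa$ grows. We have not shown that arbitrary interleavings of messages, or
orientations that change from sweep to sweep, obey the same bound. This remains
open even on the two-dimensional torus.

\appendix

\section{Proof of Lemma~\ref{lem:form}}\label{app:form}

We must show that $\mu^{-2}$ is an eigenvalue exactly when the gradient of
$\Psi_\mu$ vanishes at some $(u,v)\ne0$.

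\begin{proof}
In the equation $T\xi=\mu^{-2}\xi$, take as unknowns $\mu^{-2}$ times the forward
part of $\xi$ and $\mu^{-1}$ times its backward part. Call them $m$ and $n$ again.
The equation then says that every rule \eqref{eq:rules} holds with equality, after
inputs of the opposite direction are multiplied by $\mu$ and the term
$(1-\gamma/2)n_{ai}$ is multiplied by $\mu^2$.

Let $F_i$ and $H_i$ be the sums of $\rho_am_{ai}$ over the forward and the
backward messages arriving at a free node $i$. Define
\begin{equation}\label{eq:uv}
R_iu_i=F_i+\mu H_i,\qquad R_iv_i=\mu F_i+H_i.
\end{equation}
The eigenvalue equation becomes
\begin{equation}\label{eq:eig}
n_{ai}=\theta\,(2\zeta_{ai}-\mu m_{ai}),\qquad
m_{aj}=(1-\epsilon_a)c_a\,n_{ai}+\epsilon_a\mu\,n_{aj}.
\end{equation}
Put $S_a=(m_{aj}+m_{ai})/2$ and $J_a=(m_{aj}-m_{ai})/2$. Eliminating $n$ gives
\begin{equation}\label{eq:SJ}
S_a=w_a^+(\zeta_{ai}+\zeta_{aj}-\mu S_a),\qquad
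J_a=w_a^-(\zeta_{ai}-\zeta_{aj}+\mu J_a),
\end{equation}
and hence $m_{ai}=k_a^+(\zeta_{ai}+\zeta_{aj})-k_a^-(\zeta_{ai}-\zeta_{aj})$. With
$m$ expressed through $(u,v)$ in this way,
\begin{equation}\label{eq:grad}
\frac12\frac{\partial\Psi_\mu}{\partial u_i}=R_i\frac{\mu u_i-v_i}{\mu^2-1}-H_i,
\qquad
\frac12\frac{\partial\Psi_\mu}{\partial v_i}=R_i\frac{\mu v_i-u_i}{\mu^2-1}-F_i.
\end{equation}
Both derivatives vanish exactly when \eqref{eq:uv} holds. The messages and
$(u,v)$ determine each other linearly, so nonzero solutions correspond.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

In this appendix the sweep is balanced, $\gamma=2$, and $\rmax\le1$. We start with
the eigenvalue $1$.

\begin{lemma}\label{lem:one}
If some node is pinned, then $1$ is not an eigenvalue of $T$. Otherwise it is an
algebraically simple eigenvalue, with constant eigenvector.
\end{lemma}
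\begin{proof}
A fixed point of $T$ is fixed by every rule \eqref{eq:rules}. Then
$n_{ai}+m_{ai}=2z_i$, and \eqref{eq:m} gives $m_{ai}=z_i-(z_i-z_j)/\rho_a$.
Averaging at the free nodes yields $Lz=0$. So the messages are constant, and
they are zero if some node is pinned.

Suppose that no node is pinned. After a forward phase, balance and \eqref{eq:n}
give $\sum_{a\text{ leaving }i}\rho_an_{ai}=\sum_{a\text{ entering }i}\rho_am_{ai}$.
Summing over $i$ and using \eqref{eq:m},
\begin{equation}
\sum_{a:i\to j}\rho_a\epsilon_a\,n_{ai}=\sum_{a:i\to j}\rho_a\epsilon_a\,n_{aj}.
\end{equation}
By symmetry this also holds after a backward phase. Each phase freezes one of the
two sides, so the right side is invariant under $T$. This invariant is nonzero on
the all-ones vector, which rules out a Jordan block.
\end{proof}

Now let $|\lambda|\ge1-\eta$ and $\lambda\ne1$. Replacing $\lambda$ by its
conjugate if necessary, write $\lambda=\mu^{-2}$ with $\re\mu\ge0$ and
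$\im\mu\ge0$. Since $\eta\le1/5$,
\begin{equation}\label{eq:region}
|\mu|^2\le\tfrac54,\qquad|\mu|\le1+\tfrac58\eta\le1+\tfrac18\rmin.
\end{equation}
Put $x=\mu-1$ and $p_a(\mu)=\rho_a(1+\mu^2)+2(1+\mu)$, so that
$(2+\rho_a)(1\pm\mu w_a^\pm)=p_a(\pm\mu)$. Nonreal roots of $p_a$ have modulus
$\sqrt{1+2/\rho_a}\ge\sqrt3$, and real roots lie below $-1-\rho_a$. Both are at
distance at least $\rho_a/2$ from $\pm\mu$. Therefore
\begin{equation}\label{eq:p}
|p_a(\pm\mu)|\ge\rho_a^3/4,
\end{equation}
and Lemma~\ref{lem:form} applies.

\begin{lemma}\label{lem:Xi}
The form $\Xi_\mu=(\mu^2-1)\Psi_\mu$ equals
\begin{equation}\label{eq:Xi}
\Xi_\mu=\sum_iR_i(u_i-v_i)^2
+\sum_{a:i\to j}\rho_a\big[\alpha_a(u_i-v_j)^2-\beta_a(u_i+v_j)^2\big],
\end{equation}
where
\begin{equation}\label{eq:ab}
\beta_a(\mu)=\frac{\rho_ax^2}{p_a(\mu)},\qquad
\alpha_a(\mu)=\frac{x(4-\rho_ax)}{p_a(-\mu)}=\beta_a(-\mu)-2.
\end{equation}
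\end{lemma}
\begin{proof}
Balance gives
\begin{equation}\label{eq:balance}
\sum_iR_i(u_i^2+v_i^2)=\sum_{a:i\to j}\rho_a\big[(u_i-v_j)^2+(u_i+v_j)^2\big].
\end{equation}
In \eqref{eq:Psi}, write $(u_i+v_i)^2=2(u_i^2+v_i^2)-(u_i-v_i)^2$ and apply
\eqref{eq:balance}. This yields \eqref{eq:Xi} with
$\alpha_a=(\mu^2-1)k_a^-+x$ and $\beta_a=(\mu^2-1)k_a^+-x$. Substituting
$w_a^\pm=(2\pm\rho_a\mu)/(2+\rho_a)$ gives \eqref{eq:ab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemmas~\ref{lem:form} and~\ref{lem:one}, it remains to show that $\Xi_\mu$ is
nondegenerate. Pairing the gradient with $(\bar u,\bar v)$ shows that a null
vector also annihilates the expression obtained from \eqref{eq:Xi} by replacing
squares with squared moduli. Identity \eqref{eq:balance} holds for squared moduli
as well. We drop the index $a$ when treating a single edge.

\emph{Case 1: $\im\mu>0$ and $|\mu|\le1$.} For every nonreal $\mu$, expanding
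$\im\big(x^2\,\overline{p(\mu)}\big)$ gives
\begin{equation}
\frac{\im\beta(\mu)}{\im\mu}
=-\frac{\rho}{|p(\mu)|^2}\Big[4(1-\re\mu)+2(1+\rho)(1-|\mu|^2)\Big].
\end{equation}
The right side is negative when $|\mu|\le1$. Applying this to $\mu$ and to $-\mu$,
we get $\im(-\beta_a)>0$ and $\im\alpha_a>0$ for all $a$. Taking imaginary parts
in the expression with squared moduli, and using \eqref{eq:balance}, forces
$u=v=0$.

\emph{Case 2: $\im\mu>0$ and $|\mu|>1$.} Let $y=x^2/\mu=\mu+\mu^{-1}-2$. We show
that $1/y$, $-\beta/y$, and $\alpha/y$ all have negative imaginary part, by
examining their reciprocals. First,
\begin{equation}\label{eq:im1}
\im y=(1-|\lambda|)\im\mu>0,\qquad
\im(-y/\beta)=\big[(1+2/\rho)|\lambda|-1\big]\im\mu\ge\im\mu.
\end{equation}
Next put $r=\rho x/4$. Then
\begin{equation}
\frac{2y}{\alpha}=-y+(y+4)\frac{r-|r|^2}{|1-r|^2},\qquad
(y+4)r=\frac\rho4\big(\mu^2+\mu-1-\mu^{-1}\big),
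\end{equation}
and therefore
\begin{equation}\label{eq:im2}
2|1-r|^2\,\frac{\im(y/\alpha)}{\im\mu}
=\frac\rho4\big(2\re\mu+1+|\lambda|\big)-(1-|\lambda|)\big(|1-r|^2+|r|^2\big).
\end{equation}
From $\re\mu\ge0$ and \eqref{eq:region} we have $\re r\ge-1/4$ and $|r|\le3/8$, so
$|1-r|^2+|r|^2<2$. Moreover $|\lambda|\ge4/5$ and $1-|\lambda|\le\rho/5$. Thus
\eqref{eq:im2} is at least $9\rho/20-2\rho/5=\rho/20$. Dividing the form by $y$,
we conclude as in Case~1.

\emph{Case 3: $0<\mu<1$.} By \eqref{eq:ab}, we have $\beta>0$ and $\alpha<0$ on
$(-1,1)$, so $\beta_a(\pm\mu)\in(0,2)$. For a real null vector, the equation
$\partial\Xi_\mu/\partial v_j=0$ reads
\begin{equation}
u_j=\sum_{a:i\to j}\frac{\rho_a}{R_j}
\Big[\big(1-\beta_a(\mu)\big)(u_i+v_j)+\big(1-\beta_a(-\mu)\big)(u_i-v_j)\Big].
\end{equation}
The weights $\rho_a/R_j$ sum to $1/2$, and
$|u_i+v_j|+|u_i-v_j|=2\max\{|u_i|,|v_j|\}$. If the vector were nonzero, every
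$|u_j|$ would be strictly below $\|(u,v)\|_\infty$. By symmetry so would every
$|v_j|$, which is impossible.

\emph{Case 4: $\mu>1$.} Here $0<p_a(-\mu)\le9\rho_a/4$ and $p_a(\mu)\ge4$. Hence
$\rho_a\alpha_a\ge x$ and $0<\rho_a\beta_a\le\rmax^2x^2/4$. Also $R_i\ge xd_i$ by
\eqref{eq:region}. Write $\|u\|_d^2=\sum_id_iu_i^2$ and
\begin{equation}
E=\sum_{a:i\to j}(u_i-v_j)^2+\|u-v\|_d^2 .
\end{equation}
If no node is pinned, restrict to the hyperplane $\sum_id_iu_i=0$. Then
$\delta\|u\|_d^2\le\sum_a(u_i-u_j)^2\le2E$ and
$\|v\|_d^2\le2\|u\|_d^2+2E\le8E/\delta$. Consequently
$\sum_a(u_i+v_j)^2\le20E/\delta$. Since
$x\le5\eta/8\le\delta/(8\rmax^2)$, we obtain
\begin{equation}\label{eq:real}
\Xi_\mu\ge xE\Big(1-\frac{5\rmax^2x}{\delta}\Big)\ge\frac38xE
\ge\frac{x\delta}{30}\big(\|u\|_d^2+\|v\|_d^2\big).
\end{equation}
With pinned nodes, $\Xi_\mu$ is thus positive definite. Without them, it is
positive definite on a hyperplane, while
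$\Xi_\mu(\bm1,\bm1)=-4\sum_a\rho_a\beta_a<0$. In either case it is nondegenerate.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The orientation, $\gamma$, and the penalties are now arbitrary. We take $\mu>1$
with $(1-\gamma/2)\mu^2<1$, and use the parameter $s=\theta\mu-1$. It increases
continuously from $0$ to $\infty$ over this range. Since $\theta\ge1$,
\begin{equation}\label{eq:s}
\mu\le1+s,\qquad 1-2s\le\mu^{-2}<1,\qquad 0<k_a^+<1.
\end{equation}
We prove two bounds, one useful for large penalties and one for small penalties.

\begin{lemma}\label{lem:cut}
If $\emin^3\ge9\kappa\delta$, then $1-\tau\le9\kappa\delta/\emin^2$.
\end{lemma}
\begin{proof}
Let $0<s\le\emin/2$. For both kinds of function node,
\begin{equation}
\mu w_a^-\le(1+s)^2\max\{0,1-2\epsilon_a\}\le1-\epsilon_a,\qquad
1+\epsilon_as\le w_a^+\le1+s.
\end{equation}
So $\Psi_\mu$ is continuous on this range, and
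\begin{equation}\label{eq:kbounds}
k_a^-\le\frac1{\epsilon_a}-1,\qquad
k_a^+-\frac1{1+\mu}=\frac{w_a^+-1}{(1+\mu)(1+\mu w_a^+)}\ge\frac{w_a^+-1}9.
\end{equation}
On the diagonal $u=v=z$ the form is
\begin{equation}\label{eq:diag}
\Psi_\mu(z,z)=\sum_a\rho_a\Big[(k_a^++k_a^-)(z_i-z_j)^2
-2\Big(k_a^+-\frac1{1+\mu}\Big)(z_i^2+z_j^2)\Big].
\end{equation}

Suppose that no node is pinned, and let $s\to0$. The coefficient of $(u_i-v_i)^2$
in \eqref{eq:Psi} tends to $+\infty$, while all other coefficients converge. The
limit of \eqref{eq:diag} is $\sum_a\rho_a(z_i-z_j)^2/(2\epsilon_a)$, which is
positive for nonconstant $z$. By compactness, $\Psi_\mu$ is positive definite on
the hyperplane $\sum_iu_i=0$ for small $s$. Its second smallest eigenvalue is then
positive.

At $s_1=9\kappa\delta/(2\emin^2)\le\emin/2$, the bounds above give
\begin{equation}
\Psi_\mu(z,z)\le\frac{\rmax}{\emin}\big(z^\top Lz-\delta\,z^\top\D z\big).
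\end{equation}
This is nonpositive on the span of the first two eigenvectors of $\D^{-1}L$. The
second smallest eigenvalue of $\Psi_\mu$ therefore vanishes at some $s\le s_1$.
Lemma~\ref{lem:form} and \eqref{eq:s} give $\tau\ge1-2s_1$.

With pinned nodes, $\Psi_\mu$ is positive definite for small $s$, and the same
argument applies to its smallest eigenvalue.
\end{proof}

The second bound needs a subspace on which the last term of \eqref{eq:Psi}
dominates the first.

\begin{lemma}\label{lem:subspace}
There is a subspace of real pairs $(u,v)$, of dimension at least $|\V_0|/2$, on
which $Y=\frac14\sum_iR_i(u_i-v_i)^2$ is positive definite and
\begin{equation}
\sum_a\rho_a(\zeta_{ai}-\zeta_{aj})^2\le1.8\,Y,\qquad
\sum_a\rho_a(\zeta_{ai}+\zeta_{aj})^2\le2\,Y.
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi_i=R_i^+/R_i$. For $h\in\mathbb{R}^{\V_0}$ set
$(u_i,v_i)=2h_iR_i^{-1/2}(1-\pi_i,-\pi_i)$, so that $Y=|h|^2$. Write
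$\sqrt{\rho_a}\,\zeta_{ai}=b_{ai}h_i$, with $b_{ai}=0$ at pinned nodes. Then
\begin{equation}
\sum_{a\ni i}b_{ai}^2=4\pi_i(1-\pi_i)\le1,\qquad
b_{ai}^2\le\max_{0\le\pi\le1}4\pi(1-\pi)^2=\frac{16}{27}.
\end{equation}
The first of these bounds gives the second claimed inequality for all $h$. It also
gives $\sum_a\rho_a(\zeta_{ai}-\zeta_{aj})^2\le|h|^2+h^\top Mh$, where
$M_{ij}=-b_{ai}b_{aj}$ for $a=\{i,j\}$ and all other entries vanish. We have
$\tr M=0$ and
\begin{equation}
\tr M^2=2\sum_ab_{ai}^2b_{aj}^2\le\sum_{(a,i)}b_{ai}^4\le\frac{16}{27}|\V_0|.
\end{equation}
By Cantelli's inequality, at least half of the eigenvalues of $M$ are at most
$\sqrt{16/27}<0.8$. Restrict $h$ to the span of their eigenvectors.
\end{proof}

\begin{lemma}\label{lem:cycle}
If the free nodes have average degree at least three, then $1-\tau\le2000\,\emax$.
\end{lemma}
\begin{proof}
We may assume $\emax\le1/2000$. Let $s_2=50\,\emax\le1/40$. For $0<s\le s_2$ we
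have $w_a^->0$, but $k_a^-$ passes through a pole. To avoid it, we keep the $J_a$
of \eqref{eq:SJ} as variables. Define $\widehat\Psi_\mu(u,v,J)$ by replacing
$k_a^-(\zeta_{ai}-\zeta_{aj})^2$ in \eqref{eq:Psi} with
\begin{equation}
2J_a(\zeta_{ai}-\zeta_{aj})-\big(1/w_a^--\mu\big)J_a^2 .
\end{equation}
This form is continuous on $(0,s_2]$. Stationarity in $J_a$ is the second equation
of \eqref{eq:SJ}. The formulas \eqref{eq:grad} still hold, with
$m_{ai}=S_a-J_a$ and $m_{aj}=S_a+J_a$. So $\mu^{-2}$ is an eigenvalue of $T$
whenever $\widehat\Psi_\mu$ is degenerate.

Let $\operatorname{ind}$ denote the number of negative eigenvalues. Away from the
poles, completing the squares in $J$ gives
\begin{equation}
\operatorname{ind}\widehat\Psi_\mu=\operatorname{ind}\Psi_\mu+\#\{a:\mu w_a^-<1\}.
\end{equation}
For small $s$ the last term equals $|\E|$. With pinned nodes we have
$|\E|>\frac32|\V_0|$. Without them we have $|\E|\ge\frac32|\V_0|$, and also
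$\Psi_\mu(\bm1,\bm1)<0$ by \eqref{eq:kbounds} and \eqref{eq:diag}. In both cases
$\operatorname{ind}\widehat\Psi_\mu>\frac32|\V_0|$.

At $s=s_2$, every function node satisfies
\begin{equation}
\mu w_a^--1\ge s-\epsilon_a(1+s)(2+s)\ge0.95\,s,\qquad\text{so}\qquad
0<-k_a^-\le1+\frac1{0.95\,s}.
\end{equation}
Recall that $\mu-1\le s$. For nonzero vectors in the subspace of
Lemma~\ref{lem:subspace},
\begin{equation}
\Psi_\mu\ge\Big[\frac2s-1.8\Big(1+\frac1{0.95\,s}\Big)-2\Big]Y
\ge\Big[\frac{0.1}{s}-3.8\Big]Y>0.
\end{equation}
Hence $\operatorname{ind}\widehat\Psi_\mu=\operatorname{ind}\Psi_\mu\le\frac32|\V_0|$.
The index has changed, so $\widehat\Psi_\mu$ is degenerate for some $s\le s_2$.
This gives $\tau\ge1-100\,\emax$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If $\emin\ge(9\kappa\delta)^{1/3}$, then Lemma~\ref{lem:cut} gives
$1-\tau\le(9\kappa\delta)^{1/3}$. Otherwise, since $\emax\le\kappa\emin$,
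Lemma~\ref{lem:cycle} gives $1-\tau\le2000\,\kappa\,(9\kappa\delta)^{1/3}$.
\end{proof}

\section{Proofs of Theorem~\ref{th:passes} and Corollary~\ref{cor:periodic}}
\label{app:passes}

We return to the notation of Appendix~\ref{app:upper}. All exponents written
$O(1)$ are absolute constants. Since $T$ need not be normal, we bound its
resolvent before perturbing it.

\begin{lemma}\label{lem:resolvent}
If $|\lambda|=1-\eta$, then $\|(\lambda I-T)^{-1}\|\le\eta^{-O(1)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:eta}, $5\eta\le\rho_a\le1$ and $\delta\ge\eta^3$. On the arc of values
of $\mu$ under consideration, $|x|\ge\eta/2$. Together with \eqref{eq:p}, this
places $|y|$, $|\alpha_a|$, and $|\beta_a|$ between $\eta^{O(1)}$ and
$\eta^{-O(1)}$. It also bounds the derivatives of $\alpha_a$ and $\beta_a$ by
$\eta^{-O(1)}$.

Let $\sigma(\mu)$ be the smallest singular value of $\Xi_\mu$ with respect to the
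squared norm $\sum_iR_i(|u_i|^2+|v_i|^2)$. At the real end of the arc,
\eqref{eq:real} and the value at $(\bm1,\bm1)$ give $\sigma\ge\eta^{O(1)}$, by the
Courant--Fischer theorem. The derivative bound and \eqref{eq:balance} extend this
to $\im\mu\le\eta^{K_0}$, for a large absolute $K_0$. For $\im\mu\ge\eta^{K_0}$,
equations \eqref{eq:im1} and \eqref{eq:im2} show that $1/y$, $\alpha_a/y$, and
$-\beta_a/y$ have imaginary parts at most $-\eta^{O(1)}$. By \eqref{eq:balance},
again $\sigma\ge\eta^{O(1)}$.

Now suppose that $\|(\lambda I-T)\xi\|\le1$. The rules \eqref{eq:rules} have norm
$O(1)$, so \eqref{eq:eig} holds up to a residual of norm $O(1)$, with $(u,v)$
defined by \eqref{eq:uv}. The elimination in Appendix~\ref{app:form} divides only
by $1\pm\mu w_a^\pm$ and $\mu^2-1$. The gradient of $\Xi_\mu$ at $(u,v)$ therefore
has norm at most $\eta^{-O(1)}$. The bound on $\sigma$ gives the same for $(u,v)$,
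and then \eqref{eq:SJ} and \eqref{eq:eig} give $\|\xi\|\le\eta^{-O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:passes}]
Let $e^q(a)$ be the difference between the forward message $m$ of $a$ after $q$
forward passes and its value after the exact phase. Set $P(a,b)=2\rho_b/R_i$ if
$b$ enters and $a$ leaves the same free node $i$, and $P(a,b)=0$ otherwise. By
balance and Jensen's inequality, $P$ has norm at most $1$ in the $\rho$-weighted
norm. The rules give
\begin{equation}
e^q(a)=(1-\epsilon_a)\sum_bP(a,b)\,e^{q'}(b),
\end{equation}
where $q'=q-1$ if $b$ is a back edge, and $q'=q$ otherwise.

Unrolling this recursion expresses $e^\ell$ through $e^0$ as a sum over distinct
directed walks. Each contains $\ell$ back edges, and so has more than
$(\ell-1)g$ steps. Entrywise,
\begin{equation}
|e^\ell|\le\sum_{k>(\ell-1)g}(1-\emin)^kP^k|e^0|.
\end{equation}
The error in the forward message $n$ of $a$ is $e^\ell(a)/(1-\epsilon_a)$.
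Backward passes are treated in the same way. Since
$\rho_a/3\le\epsilon_a\le1/3$ and phases have norm $O(1/\emin)$,
\begin{equation}
\|T_\ell-T\|\le\eta^{-O(1)}\exp\big(-(\ell-1)g\rmin/3\big)\le\eta^{K/3-O(1)}.
\end{equation}

Take $K$ large. By Lemma~\ref{lem:resolvent} and a Neumann series, every matrix on
the segment from $T$ to $T_\ell$ has resolvent of norm at most $\eta^{-O(1)}$ on
the circle $|\lambda|=1-\eta$. Thus $T_\ell$ and $T$ have equally many eigenvalues
outside this circle. With pinned nodes there are none. Otherwise there is one, and
it equals $1$ because $T_\ell$ fixes the constants. Let $\Pi$ be the corresponding
spectral projector, or zero in the pinned case. Then
\begin{equation}
T_\ell^{\,t}-\Pi=\frac1{2\pi\mathrm{i}}\oint_{|\lambda|=1-\eta}
\lambda^t(\lambda I-T_\ell)^{-1}\,d\lambda,
\end{equation}
which gives \eqref{eq:finite} with $\xi^\star=\Pi\xi$.
\end{proof}

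The flow in the next proof comes from generic conductances, a device familiar from
rubber band embeddings \cite{LLW}.

\begin{proof}[Proof of Corollary~\ref{cor:periodic}]
For each edge of $\HH$, fix a cycle as in the hypothesis. Choose
$\chi\in\mathbb{Z}^k$ not orthogonal to the displacement of any of these cycles.
Given conductances $c_e>0$, let $\phi$ minimize
$\sum_ec_e(\phi_j-\phi_i+\chi\cdot\nu_e)^2$. The currents
$I_e=c_e(\phi_j-\phi_i+\chi\cdot\nu_e)$ are conserved at every node, and they are
rational functions of the conductances.

No $I_e$ vanishes identically. To see this, put conductance $1$ on the cycle chosen
for $e$, and conductance $t\to0$ elsewhere. The minimum stays bounded, so the
currents off the cycle are $O(\sqrt t)$. The currents along the cycle then agree up
to $O(\sqrt t)$, and their sum is a fixed nonzero number.

We may therefore fix conductances for which all $I_e\ne0$. Orient each edge so that
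$I_e>0$, and give its copies in $\G_N$ the penalty $N^{-2/3}I_e$. The resulting
sweep is balanced, and $\eta=\Theta(N^{-2/3})$.

Order the nodes by their height $\phi_i+\chi\cdot x$, reduced modulo $N$ to
$[0,N)$. Along each edge the height grows by a positive, bounded amount modulo $N$.
The back edges are those at which it wraps around, so we can take $g=\Omega(N)$.
Then $g\rmin=\Omega(N^{1/3})$, and Theorem~\ref{th:passes} applies with $\ell=2$ for
large $N$.

For the torus, $\HH$ is a single node with $k$ loops. Taking $\chi=(1,\dots,1)$
and unit conductances gives $I_e=1$.
\end{proof}

\section{Proof of Theorem~\ref{th:barbell}}\label{app:barbell}

The idea is that an acyclic orientation of a clique is far from balanced.

\begin{proof}
Let $\Lambda$ be a large constant depending on $\kappa$. We may assume that $N$ is
large. If $\emin\le\Lambda/N$, Lemma~\ref{lem:cycle} gives the claim. Otherwise take
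$s=\Lambda/(2N)\le\emin/2$. As in Lemma~\ref{lem:cut}, it suffices to find a plane
on which $\Psi_\mu\le0$. We use the pairs $(u,v)=(z+q,z-q)$, where $z$ is constant
on each clique and $q$ depends linearly on $z$. Normalize $\|z\|_\infty=1$. We will
show that, with absolute constants $c,C>0$,
\begin{equation}\label{eq:goal}
\Psi_\mu\le-c\,\rmin sN^2/\kappa+C\rmax\big(1/s+s^2N^2\big).
\end{equation}
The right side is negative when $\Lambda/\kappa$ and then $N$ are large enough.

If $\mu-1<s/3$, then $w_a^+\ge\theta\ge1+s/2$ for all $a$. With $q=0$, the bound
\eqref{eq:goal} follows from \eqref{eq:kbounds} and \eqref{eq:diag}.

If $\mu-1\ge s/3$, put $\Delta_i=R_i^+-R_i^-$ and $q_i=sz_i\Delta_i/(7R_i)$. Then
$\zeta_{ai}=z_i+q_{ai}$, where $q_{ai}=q_i$ on edges leaving $i$ and $q_{ai}=-q_i$
otherwise. Distribute the $(u_i+v_i)^2$ terms of \eqref{eq:Psi} over the edges.
Since $k_a^-\le1/(2s)$ and $k_a^+=\frac12+O(s)$, an edge inside a clique contributes
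at most
\begin{equation}
\rho_a\Big[\frac{q_i^2+q_j^2}{s}-2z_i(q_{ai}+q_{aj})
-4\Big(k_a^+-\frac1{1+\mu}\Big)z_i^2+O(s^2)\Big].
\end{equation}
A joining edge contributes $O(\rmax/s)$, and the $(u_i-v_i)^2$ terms contribute at
most $(6/s)\sum_iR_iq_i^2$. Turning nodes have $w_a^+=1+s$. Summing, and using
\eqref{eq:kbounds},
\begin{equation}\label{eq:imbalance}
\Psi_\mu\le-\frac s7\bigg[\sum_i\frac{z_i^2\Delta_i^2}{R_i}
+\sum_{a\text{ turning}}\rho_az_i^2\bigg]+C\rmax\big(1/s+s^2N^2\big),
\end{equation}
where the second sum runs over edges $a=\{i,j\}$ inside the cliques.

Consider the factor graph of a clique on which $|z|=1$. Take an initial segment of a
topological order that contains $\lfloor N/2\rfloor$ variable nodes. No edge of this
factor graph enters the segment, and at least $\lfloor N^2/4\rfloor$ edges leave it.
Adding the net outflows of its nodes gives
\begin{equation}
\rmin\lfloor N^2/4\rfloor\le\sum_i|\Delta_i|+2\sum_{a\text{ turning}}\rho_a+2\rmax,
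\end{equation}
with sums over this clique. The last term accounts for the joining edges. Since
$\sum_iR_i\le\rmax N^2$ on the clique, the Cauchy--Schwarz inequality shows that the
bracket in \eqref{eq:imbalance} is $\Omega(\rmin N^2/\kappa)$. This proves
\eqref{eq:goal}.
\end{proof}

\end{document}
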